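# The Price of Deployment: Optimal Policy Learning from Multiple Black-Box Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

How many episodes does it take to turn $K$ imperfect experts into one policy that acts without them? We consider arbitrary episodic MDPs and stochastic experts that can only be sampled. The student class $\Pi$ contains an optimal statewise stitching of the experts, but possibly none of the experts themselves. We show that policy gradient on the student's actions, together with behavior cloning on the experts' actions, converts any no-regret selector over the experts into a no-regret student. Over $T$ episodes of length $H$, the student's regret to the optimal stitching is at most $5H\sqrt{KT\log|\Pi|}$ plus $2HK$ times the selector's regret. The bound does not depend on the number of states or actions, and it needs no value gap, concentrability, or exact advantages. Its first term is optimal: for $K\ge3$ and $|\Pi|$ at least a fixed polynomial in $HK$, deployment costs $\Theta(H^2K\log|\Pi|/\varepsilon^2)$ episodes even when an optimal selector is given. We also prove that no bound of this kind is possible unless the student executes its own actions during training. Finally, under low Bellman rank, a student can surpass the experts while paying for the size of the action space only in proportion to what the experts miss.

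## 1 Introduction

Experts are supposed to make reinforcement learning faster. If one of $K$ experts is right at each state, a learner should face a problem with $K$ choices, however large the action space is. This is clear for a *selector*, which only decides whom to follow. It is much less clear for a *student*, which must keep acting after the experts are removed. This paper determines the extra cost of training the student, which we call the price of deployment.

Max-aggregation and max-following measure progress against baselines built from the values of individual experts (Cheng et al., 2020; Liu et al., 2024; Hussing et al., 2024). Snyder et al. (2026) proposed a stronger goal: a deployed student that competes with the *optimal stitching*. Their algorithm, Stitch-Imitate-Optimize (SIO), trains the student by reinforcement learning (RL) on its own actions and by behavior cloning (BC) on expert actions. Their guarantee for the student assumes exact advantages, exact updates at every state, deterministic experts, a value gap, and concentrability. They leave sample complexity open. Exact advantages remove the need to explore, so their analysis cannot tell whether the experts save samples.

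Two difficulties arise once samples and function approximation are taken into account. First, a good selector may follow experts that the student cannot represent, so copying the selector can fail. Second, the learner sees samples from the experts and never their probabilities. It therefore cannot use importance weighting to evaluate candidate students on the experts' actions. With a large action space and unrestricted experts, it cannot estimate those probabilities either.

Our main observation is that the student does not have to resemble the experts to benefit from cloning them. A BC step raises the weight of every candidate policy whose actions the experts cover and the student neglects. These are the candidates for which the policy-gradient estimate has high variance. With the right step sizes, the gain from BC cancels this variance term by term, however badly the student fits the experts.

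We prove four results.

- **A reduction from student to selector (Theorem 1).** A one-line RL+BC update makes the student compete with the optimal stitching in any MDP, given any no-regret selector.
- **A matching lower bound (Theorem 2).** With an optimal selector, the minimax cost is $\Theta(H^2K\log|\Pi|/\varepsilon^2)$ episodes, up to a universal constant.
- **Self-inclusion is necessary (Theorem 3).** A learner that executes only expert actions can fail with two optimal experts and two candidate students.
- **Learning beyond the experts (Theorem 4).** Under low Bellman rank, the usual factor $|\mathcal A|$ becomes $K+|\mathcal A|\,\mathbb E[\rho^2]$, where $\rho$ is the probability mass of the comparator that the experts miss.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural. For a function $Q(s,a)$ and a policy $\pi$, let $Q(s,\pi)=\langle\pi(\cdot|s),Q(s,\cdot)\rangle$.

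**Environment.** The MDP has horizon $H$, a layered state space, and action set $\mathcal A$. Both sets are finite but may be arbitrarily large. Rewards are nonnegative and sum to at most $1$ along every trajectory, from every state. Let $d_h^\pi$ be the law of the state at step $h$ under $\pi$, let $V^\pi$ be the value function, and let $J(\pi)$ be the expected return. Value functions vanish at terminal states.

**Experts.** The experts $\pi^{(1)},\dots,\pi^{(K)}$ are arbitrary stochastic policies. A query to expert $k$ at a visited state $s$ returns one independent sample from $\pi^{(k)}(\cdot|s)$. Querying a uniformly random expert gives a sample from
$$\nu=\frac1K\sum_{k=1}^K\pi^{(k)}.$$

**Student.** The learner knows a class $\Pi$ of $N\ge2$ policies and can evaluate their action probabilities. It outputs a policy $\hat\pi$ that makes no queries.

### 2.1 Optimal stitching

A *stitching* is a policy of the form $\mu(\cdot|s)=\sum_kp(k|s)\pi^{(k)}(\cdot|s)$, where $p(\cdot|s)$ is a distribution on $[K]$. Stitchings are the policies of the *meta-MDP* whose actions are the experts. Its optimal value function $V^\circ$ satisfies
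$$V^\circ(s)=\max_kQ^\circ(s,\pi^{(k)}),\qquad Q^\circ(s,a)=\mathbb E[r+V^\circ(s')\mid s,a].$$
Let $A^\circ=Q^\circ-V^\circ$, and let $J^\circ$ be the mean of $V^\circ$ at the initial state.

**Assumption 1 (An optimal stitching is representable).** *Some stitching $\mu\in\Pi$ has $A^\circ(s,\mu)=0$ at every state $s$.*

The experts and the other optimal stitchings may lie far from $\Pi$. To handle policies that are not stitchings, define for $M\ge1$ the *residual*
$$\rho_M(s,\pi)=\sum_a\big(\pi(a|s)-M\nu(a|s)\big)_+ .$$
Every stitching has $\rho_K=0$. For every $u:\mathcal A\to[0,1]$,
$$\langle\pi(\cdot|s),u\rangle\le M\langle\nu(\cdot|s),u\rangle+\rho_M(s,\pi).\tag{1}$$

### 2.2 Selectors

A selector is any learning algorithm for the meta-MDP. In episode $t$ it is handed a state $s'_t$ and chooses experts until the episode ends. It may use earlier episodes and what it observes from $s'_t$ onward. Let $V_t(s)\le V^\circ(s)$ be its expected return if it is handed $s$, given the earlier episodes. If $\pi_t$ is the student in episode $t$, define
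$$\mathrm{Reg}_{\rm sel}=\mathbb E\sum_{t=1}^T\big(V^\circ(s'_t)-V_t(s'_t)\big),\qquad \mathrm{Reg}_{\rm stu}=\mathbb E\sum_{t=1}^T\big(J^\circ-J(\pi_t)\big).$$
The first quantity is ordinary regret in a $K$-action MDP with adaptively chosen start states.

## 3 Proposed Algorithm: Relay

Relay uses SIO's rule of applying RL to student actions and BC to expert actions. It collects data by rolling in with the student and rolling out with the selector, following Ross & Bagnell (2014).

> **Algorithm 1: Relay**
>
> **Inputs:** experts, class $\Pi$, a selector, step sizes $0<\beta\le\eta\le1/2$.
>
> **Initialization:** $w_1$ is uniform on $\Pi$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $\pi_t(\cdot|s)=\sum_{\pi\in\Pi}w_t(\pi)\pi(\cdot|s)$.
> 2. Draw $h$ uniformly from $[H]$. Follow $\pi_t$ for $h-1$ steps, reaching a state $s_t$.
> 3. Toss a fair coin. On heads, draw $a_t\sim\pi_t(\cdot|s_t)$. On tails, draw $a_t\sim\nu(\cdot|s_t)$.
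> 4. Execute $a_t$ and observe $(r_t,s'_t)$. Let the selector finish the episode from $s'_t$. Let $G_t$ be the total reward from step $h$ onward.
> 5. Set $\alpha_t=\eta G_t$ on heads and $\alpha_t=\beta$ on tails. With the convention $0/0=1$, update
> $$w_{t+1}(\pi)=w_t(\pi)\Big(1-\alpha_t+\alpha_t\frac{\pi(a_t|s_t)}{\pi_t(a_t|s_t)}\Big).$$
>
> **Deployment:** $\hat\pi=\pi_t$ for a uniformly random $t\in[T]$.

**The student update.** The weights stay positive and sum to one. The update is a gradient step on $\log\pi_t(a_t|s_t)$ in the Fisher metric of the weight simplex. On heads it is scaled by the return, as in policy gradient. On tails it is log-loss BC, and coincides with the Soft-Bayes update of Orseau et al. (2017).

**Intuition.** Fix a stitching $\pi\in\Pi$, write $X=\pi/\pi_t$, and ignore truncation for the moment. The RL step raises $\log w_t(\pi)$ by $\eta$ times the advantage of $\pi$ over the student, minus a variance term $\eta^2\mathbb E_\pi[X]$. The BC step raises it by about $\beta(\mathbb E_\nu[X]-1)$. Since $\pi\le K\nu$, the choice $\beta=K\eta^2$ cancels the variance at a cost of only $K\eta^2$ per episode.

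**Why the expert's action is executed.** The student receives returns produced by a selector that is still learning. Executing $a_t\sim\nu$ trains the selector on next states that cover those of every stitching. This limits how long a poor selector can make good actions look bad.

## 4 Theoretical Analysis

All proofs are in Section B.

**The regret of the student.** The first theorem places no assumption on the MDP, the experts, or the selector.

**Theorem 1.** *Let $M\ge1$ and $T\ge4M\log N$. Run Relay with $\eta=\sqrt{\log N/(MT)}$ and $\beta=(\log N)/T$. For every $\pi\in\Pi$,*
$$\mathrm{Reg}_{\rm stu}\le5H\sqrt{MT\log N}+2HM\,\mathrm{Reg}_{\rm sel}+\mathbb E\sum_{t=1}^T\sum_{h=1}^H\mathbb E_{s\sim d_h^{\pi_t}}\big[2\rho_M(s,\pi)-A^\circ(s,\pi)\big].\tag{2}$$
*In particular, under Assumption 1 and with $M=K$,*
$$\mathrm{Reg}_{\rm stu}\le5H\sqrt{KT\log N}+2HK\,\mathrm{Reg}_{\rm sel}.\tag{3}$$
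*Suppose the selector also supplies a critic $\overline V_t\ge V^\circ$ before each episode, and Relay uses $G_t=\min\{1,r_t+\overline V_t(s'_t)\}$. Then the selector term in (2) and (3) can be replaced by $2H\,\mathbb E\sum_t(\overline V_t-V^\circ)(s'_t)$.*

By (3), the student is learnable whenever the selector is. For example, Jin et al. (2020, Theorem 3.1) obtain regret $\widetilde O(\mathrm{poly}(d,H)\sqrt T)$ in $d$-dimensional linear MDPs with adversarial initial states. If the meta-MDP is linear, one copy of their algorithm for each starting layer gives
$$\mathrm{Reg}_{\rm stu}=\widetilde O\big(H\sqrt{KT\log N}+K\,\mathrm{poly}(d,H)\sqrt T\big).$$
The dynamics of actions that no expert takes remain unrestricted. For comparison, the student bound of Snyder et al. (2026, Theorem 2) grows as $T^{3/4+\zeta/2}$ after tuning, with $\zeta>0$, despite using exact advantages. Their benchmark is the optimal return, which equals $J^\circ$ when the experts contain an optimal action at each state.

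The last term of (2) has two uses. If some $\pi\in\Pi$ is within total variation $\xi$ of an optimal stitching at every state, then with $M=K$ this term is at most $3\xi HT$. Infinite classes can therefore be handled by covering. If instead some $\pi\in\Pi$ has $\pi\le M\nu$ and $A^\circ(s,\pi)\ge\xi/H$ everywhere, the term is at most $-\xi T$, and the student can exceed every stitching.

**The price of deployment.** With an optimal selector, (3) gives $\mathbb E[J^\circ-J(\hat\pi)]\le\varepsilon$ after $\lceil25H^2K\log N/\varepsilon^2\rceil$ episodes. No learner can improve on this by more than a constant factor.

**Theorem 2.** *Let $K\ge3$, $H\ge1$, $N\ge64(HK)^4$, and $0<\varepsilon\le2^{-12}$. There are a class of $N$ policies and a family of instances, with known transitions and deterministic experts, in which Assumption 1 holds and expert $K$ is optimal at every state. Any learner that plays at most*
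$$2^{-20}\,\frac{H^2(K-1)\log N}{\varepsilon^2}$$
*episodes has $\mathbb E[J^\circ-J(\hat\pi)]\ge\varepsilon$ on some instance. This holds even with unlimited queries at visited states.*

Always selecting expert $K$ has zero regret in this family, so the whole cost comes from deployment. With a single representable expert, BC needs only $O(\log N/\varepsilon^2)$ episodes at every horizon (Foster et al., 2024). Three experts already force the factor $H^2$. Some lower bound on $N$ is needed, because a small class can be evaluated one policy at a time.

**The necessity of self-inclusion.** Liu et al. (2024) and Snyder et al. (2026) include the student among the experts so that it can surpass them. The student must act even to match them.

**Theorem 3.** *Let $K\ge2$, $n\ge1$, and $\delta>0$. There is a family of instances with $H=1$ and $|\Pi|=K$ in which every expert has return $1$ and one expert belongs to $\Pi$. Any learner that makes at most $n$ queries, and executes only actions returned by an expert at the current state, has $\mathbb E[J(\hat\pi)]\le1/K+\delta$ on some instance.*

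On the same family, Relay reaches expected return $1-\varepsilon$ in $O(K\log K/\varepsilon^2)$ episodes, whatever $n$ is. Theorem 3 applies to SIO without self-inclusion and to every off-policy method trained only on expert data.

**Learning beyond the experts.** Reaching the best policy in $\Pi$ requires structure in the primitive MDP. For instance, a single uniformly random expert does not help to open a binary combination lock of depth $H$. We use the Bellman rank of Jiang et al. (2017).

Let $\mathcal F$ be a finite class of actor–critic pairs $f=(\pi_f,g_f)$, where $g_f$ takes values in $[0,1]$ and vanishes at terminal states. Define
$$\mathcal E_h(f',f)=\mathbb E\big[g_f(s)-r-g_f(s')\big],\qquad s\sim d_h^{\pi_{f'}},\quad a\sim\pi_f(\cdot|s).$$
The Bellman rank is at most $d$ if each matrix $\mathcal E_h$ has rank at most $d$. Define the effective number of actions of $f$ by
$$\kappa(f)=K+|\mathcal A|\max_{h,f'}\ \mathbb E_{s\sim d_h^{\pi_{f'}}}\big[\rho_K(s,\pi_f)^2\big].$$

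**Theorem 4.** *Suppose the Bellman rank is at most $d$. Given $d\ge1$, $\kappa\ge K$, and $\varepsilon,\delta\in(0,1)$, Algorithm 2 in Section B.4 uses*
$$\widetilde O\big(\kappa\,d^2H^3\log(|\mathcal F|/\delta)/\varepsilon^2\big)$$
*episodes, with at most one query per episode. With probability at least $1-\delta$, it returns $\hat\pi$ with $J(\hat\pi)\ge J(\pi_f)-\varepsilon$ for every $f\in\mathcal F$ such that $g_f=V^{\pi_f}$ and $\kappa(f)\le\kappa$.*

The bound of Jiang et al. (2017) has $|\mathcal A|$ in place of $\kappa$. For a stitching, $\kappa(f)=K$. If the experts miss the comparator on at most a fraction $\xi$ of the states under each roll-in, then $\kappa(f)\le K+\xi|\mathcal A|$. Even useless experts give $\kappa(f)\le K+|\mathcal A|$.

## 5 Discussion and limitations

**Limitations.** These results are statistical. Relay stores one weight per policy and deploys a statewise mixture of policies in $\Pi$. We do not analyze the PPO implementation of SIO. The selector must have low regret from the states it is handed, which may lie off the experts' own trajectories. Assumption 1 concerns every state, and Remark 1 shows that optimality from the initial distribution alone is not enough. We do not claim that the coefficient of $\mathrm{Reg}_{\rm sel}$, or the powers of $d$ and $H$ in Theorem 4, are optimal.

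**Future algorithms.** In Relay the ratio of the BC step size to the RL step size is $\sqrt{K\log N/T}$, and the cloned expert is chosen uniformly. This suggests testing a small amount of unfiltered cloning as an exploration mechanism for neural students. Whether the same cancellation can be obtained in an oracle-efficient algorithm remains open.

# Supplementary Materials

## A Related Work

**Multiple experts.** The problem, the stitching benchmark for a deployed student, and the pairing of RL with BC come from Snyder et al. (2026). Their Lemma 8 bounds the BC gradient by Hellinger distances to show that the student approaches the expert mixture. We use the same gradient to cancel a variance term, which requires no such closeness. Mignacco (2025) analyzes selectors that keep the experts at deployment. The max-following policies of Hussing et al. (2024) also keep them.

**Contextual bandits.** The roll-in, roll-out reduction to online learning is due to Ross & Bagnell (2014). Combining it with EXP4 (Auer et al., 2002) costs a factor $|\mathcal A|$. For deterministic experts, one can query all of them and restrict EXP4 to the $K$ suggested actions. That shortcut does not let one evaluate stochastic candidates against black-box stochastic experts. Other bounds for large action spaces use a known base measure (Zhu & Mineiro, 2022) or the capacity of the entire policy class (Eldowa et al., 2024). Lemma 1 needs only samples from an unknown measure that covers the comparator.

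Logarithmic barriers have been used to control variance and to generate negative regret (Agarwal et al., 2014; 2017). Our BC step acts as a sampled barrier with respect to $\nu$. With one state and one policy per action, our RL step is the rule of Cross (1973). For $H=1$, Theorem 2 resembles the contextual bandit lower bound of Agarwal et al. (2012). Its main new feature is the joint factor $H^2$ in the presence of an optimal selector.

**Imitation of one expert.** Viano et al. (2026) replace realizability of the expert by realizability of its value function. Zhang et al. (2026) and Liu et al. (2026) study distillation from a teacher that may lie outside the class. Sriraman et al. (2026) and Lee et al. (2026) recover a representable expert from noisy labels. Chen et al. (2025) show that maximum likelihood covers the data distribution. Our student covers only those members of $\Pi$ that $\nu$ covers, and uses rewards to choose among them.

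## B Omitted Proofs

Throughout, $\psi(x)=\eta x/(1+\eta x)\in[0,1)$ for $x\ge0$.

### B.1 The Regret of the Student

**Lemma 1 (Cloning cancels the variance).** *Use the step sizes of Theorem 1. Let $Q_t(s_t,a)$ be the conditional mean of $G_t\in[0,1]$ given the earlier episodes, $s_t$, heads, and $a_t=a$. For every $\pi\in\Pi$,*
$$\mathbb E\sum_{t=1}^T\big(Q_t(s_t,\pi)-Q_t(s_t,\pi_t)\big)\le\tfrac92\sqrt{MT\log N}+\mathbb E\sum_{t=1}^T\rho_M(s_t,\pi).$$

*Proof.* We have $\beta=M\eta^2$ and $M\eta\le1/2$, so $\beta\le\eta\le1/2$. Condition on the earlier episodes and on $s_t$. Let $X(a)=\pi(a|s_t)/\pi_t(a|s_t)$ and $D_t=\log w_{t+1}(\pi)-\log w_t(\pi)$. Since $w_t(\pi)>0$, we have $\mathbb E_{\pi_t}[Xu]=\mathbb E_\pi[u]$ for every function $u$ on $\mathcal A$.

Lemma 4(a), with $\alpha=\eta G_t$, and Lemma 4(b) give
$$\begin{aligned}\mathbb E[D_t\mid\text{heads}]&\ge\eta\big(Q_t(s_t,\pi)-Q_t(s_t,\pi_t)\big)-\eta^2-\eta\,\mathbb E_\pi[\psi(X)],\\ \mathbb E[D_t\mid\text{tails}]&\ge-\tfrac32M\eta^2+\eta M\,\mathbb E_\nu[\psi(X)].\end{aligned}$$
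Add these inequalities and apply (1) to $u=\psi(X)$:
$$2\,\mathbb E[D_t]\ge\eta\big(Q_t(s_t,\pi)-Q_t(s_t,\pi_t)-\rho_M(s_t,\pi)\big)-\tfrac52M\eta^2.$$
Take total expectations, sum over $t$, and use $\sum_tD_t\le\log N$. The claim follows because $2(\log N)/\eta+\frac52M\eta T=\frac92\sqrt{MT\log N}$. $\square$

*Proof of Theorem 1.* Telescoping $V^\circ$ along a trajectory of $\pi_t$ gives
$$J^\circ-J(\pi_t)=-\sum_{h=1}^H\mathbb E_{s\sim d_h^{\pi_t}}[A^\circ(s,\pi_t)].$$
Given the earlier episodes, $s_t$ has law $\frac1H\sum_hd_h^{\pi_t}$. Therefore
$$\mathrm{Reg}_{\rm stu}=H\,\mathbb E\sum_t\big(Q^\circ(s_t,\pi)-Q^\circ(s_t,\pi_t)-A^\circ(s_t,\pi)\big).\tag{4}$$

Let $e_t(s,a)=\mathbb E[V^\circ(s')-V_t(s')\mid s,a]\in[0,1]$, so that $Q_t=Q^\circ-e_t$. By $e_t\ge0$ and (1),
$$Q^\circ(s_t,\pi)-Q^\circ(s_t,\pi_t)\le Q_t(s_t,\pi)-Q_t(s_t,\pi_t)+Me_t(s_t,\nu)+\rho_M(s_t,\pi).$$
The action $a_t$ is drawn from $\nu$ with probability $1/2$, so $\mathbb E\sum_te_t(s_t,\nu)\le2\,\mathrm{Reg}_{\rm sel}$. Substituting into (4) and applying Lemma 1 proves (2). The policy in Assumption 1 has $\rho_K=0$ and $A^\circ(s,\mu)=0$, which proves (3).

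For the last claim, let $\bar e_t(s,a)=\mathbb E[(\overline V_t-V^\circ)(s')\mid s,a]\ge0$. Since $r+V^\circ(s')\le1$, the modified $G_t$ satisfies $Q^\circ\le Q_t\le Q^\circ+\bar e_t$. Hence
$$Q^\circ(s_t,\pi)-Q^\circ(s_t,\pi_t)\le Q_t(s_t,\pi)-Q_t(s_t,\pi_t)+\bar e_t(s_t,\pi_t).$$
The student acts with probability $1/2$, so $\mathbb E\sum_t\bar e_t(s_t,\pi_t)\le2\,\mathbb E\sum_t(\overline V_t-V^\circ)(s'_t)$. Apply (4) and Lemma 1 as before. $\square$

### B.2 The Price of Deployment

In the construction, the optimal expert relies on passwords that the student cannot predict. The student must instead follow one of $N$ candidate policies. The reward depends only on the position of its last mistake, so an episode says little about a typical candidate.

**Parameters.** Set
$$m=K-1,\qquad\Delta=\frac{16\varepsilon}H,\qquad n=\Big\lfloor\frac{2^{-20}H^2m\log N}{\varepsilon^2}\Big\rfloor,\qquad Z=32n.$$
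Then $m\ge2$, $\Delta H\le1/4$, and $n\ge4Hm\log N$. We may assume the learner plays exactly $n$ episodes.

**States, policies, and experts.** The actions are $[m]$ and $32$ further actions called *exits*. Each episode starts with a uniform $z\in[Z]$ and an independent uniform table $x\in[m]^{N\times H}$. The state at step $h$ is $(z,x,a_1,\dots,a_{h-1})$. The class is $\Pi=\{\pi^1,\dots,\pi^N\}$, where $\pi^i$ plays $x_{i,h}$ at step $h$.

An instance consists of an index $i\in[N]$ and a function $p$ that assigns an exit, the *password*, to each $z$. Expert $k\le m$ always plays $k$. Expert $K$ plays $p(z)$.

**Rewards.** There is a single Bernoulli reward, at step $H$. Let $\tau$ be the number of actions before the first exit, with $\tau=H$ if there is no exit. Let $\ell_i$ be the length of the longest suffix of $(a_1,\dots,a_\tau)$ that agrees with $(x_{i,1},\dots,x_{i,\tau})$. If a first exit occurs and is not $p(z)$, the mean reward is $0$. Otherwise it is
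$$\tfrac12-\Delta(\tau-\ell_i).$$

Here $\tau-\ell_i$ is the position of the last disagreement with $\pi^i$ before the exit, or $0$ if there is none. Further actions cannot decrease this position. Both $\pi^i$ and expert $K$ leave it unchanged, so both are optimal at every state. The policy $\pi^i$ is a stitching. Thus Assumption 1 holds and $J^\circ=1/2$.

Let $\ell_{t,i}$ be the value of $\ell_i$ in episode $t$. Define
$$W_i=\sum_{t=1}^n\ell_{t,i}^2,\qquad B=\frac{64n}m,\qquad b=8H^2m^2.$$

**Lemma 2 (Few candidates can be tested closely).** *With probability at least $1-1/N$ over the $n$ tables, every choice of actions in the $n$ episodes has $W_i>B$ for fewer than $b$ indices $i$.*

*Proof.* Fix the prefix $(a_1,\dots,a_\tau)$ of each episode. The variables $\ell_{t,i}\le H$ are then independent, and $\Pr(\ell_{t,i}\ge j)\le m^{-j}$. Let $\lambda=1/(4H)$. Using $e^y-1\le ye^y$, $\lambda j^2\le j/4$, and $e^{1/4}/2\le2/3$,
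$$\mathbb E\,e^{\lambda\ell_{t,i}^2}-1\le\sum_{j=1}^Hm^{-j}\lambda j^2e^{j/4}\le\frac{2\lambda}m\sum_{j\ge1}j^2(2/3)^j=\frac{60\lambda}m.$$
Hence $\Pr(W_i>B)\le e^{-4\lambda n/m}=e^{-n/(Hm)}$, independently over $i$.

Each episode has at most $m^{2H}$ prefixes. A union bound over all prefixes and all sets of $b$ indices bounds the failure probability by
$$m^{2Hn}\,N^b\,e^{-bn/(Hm)}.$$
The first factor is at most $e^{bn/(4Hm)}$ by the choice of $b$. The second satisfies the same bound because $n\ge4Hm\log N$. The product is therefore at most $e^{-bn/(2Hm)}\le1/N$. $\square$

*Proof of Theorem 2.* Draw the passwords independently and uniformly. Let $\mathbb P_i$ be the law of the interaction with index $i$. Let $\mathbb P_0$ be its law when $\ell_i$ is replaced by $0$ in the reward formula.

*Step 1: an output agrees with few candidates.* For a fixed $\hat\pi$, let $u_i$ be the expected fraction of steps at which $a_h=x_{i,h}$ in a fresh episode. This number does not depend on the instance. Take any $16$ indices and any step $h$, and let $c_k$ count those with $x_{i,h}=k$. Then
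$$\mathbb E\max_kc_k\le\frac{16}m+\Big(\sum_k\mathrm{Var}\,c_k\Big)^{1/2}\le12.$$
The corresponding values $u_i$ therefore sum to at most $12$. So at most $15$ indices have $u_i>3/4$.

Define $E_i=\{W_i>B\}\cup\{u_i>3/4\}$. Lemma 2 holds uniformly over actions, so
$$\sum_i\mathbb P_0(E_i)\le b+15\le8H^2K^2\le\sqrt N.$$
Fix an index $i$ with $\mathbb P_0(E_i)\le N^{-1/2}$.

*Step 2: change of measure.* Stop the interaction just before the reward of the first episode in which the running sum of $\ell_{t,i}^2$ exceeds $B$. If there is no such episode, keep the full transcript, including $\hat\pi$. The stopped transcript determines $E_i$.

Only the reward distributions differ between $\mathbb P_i$ and $\mathbb P_0$. After a wrong exit they coincide. Otherwise their means lie in $[1/4,1/2]$ and differ by $\Delta\ell_{t,i}$, so their KL divergence is at most $6\Delta^2\ell_{t,i}^2$. By the chain rule, the divergence between the stopped transcripts is at most $6\Delta^2B\le\frac18\log N$. Data processing gives
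$$\mathbb P_i(E_i)\log\frac1{\mathbb P_0(E_i)}\le\tfrac18\log N+\log2\le\tfrac14\log N.$$
Thus $\mathbb P_i(E_i)\le1/2$, and in particular $\mathbb E_i[1-u_i]\ge1/8$.

*Step 3: the loss at deployment.* Consider a fresh episode of $\hat\pi$. With no exit, the loss relative to $1/2$ is at least $\Delta$ times the number of disagreements with $\pi^i$. With a wrong first exit, the loss is $1/2\ge\Delta H$.

The fresh $z$ appeared during training with probability at most $n/Z=1/32$. Otherwise $p(z)$ is uniform and independent of $\hat\pi$. The first exit is therefore correct with probability at most $1/16$, and
$$\mathbb E_i[J^\circ-J(\hat\pi)]\ge\Delta H\big(\tfrac18-\tfrac1{16}\big)=\varepsilon.$$
Some fixed password function attains at least this average. $\square$

**Remark 1 (Optimality from the start is not enough).** Take $m=2$ and let $\Pi$ contain all $2^H$ fixed action sequences. Give reward $1$ if the first exit is correct or the actions spell a uniformly random secret sequence, and $0$ otherwise. Expert $K$ is still optimal everywhere, and $\Pi$ contains a stitching with return $1$. Each episode tests at most one sequence. With $Z=32n$, the expected deployed return after $n$ episodes is therefore at most $(n+1)2^{-H}+1/16$.

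### B.3 The Necessity of Self-Inclusion

*Proof of Theorem 3.* The state is uniform on $[Z]$ and the action set is $[K]\times[L]$. Call $\{k\}\times[L]$ block $k$. The $k$-th policy in $\Pi$ is uniform on block $k$.

Draw $i$ uniformly from $[K]$, and let expert $i$ be uniform on block $i$. For each state and each $k\ne i$, draw a list of $\ell$ independent uniform elements of block $k$. Expert $k$ returns a uniformly chosen entry of its list. An action has reward $1$ if it lies in the support of some expert at that state, and reward $0$ otherwise.

Every action that the learner executes has reward $1$, so rewards carry no information. Reveal list entries only when they are sampled. Until some list position is sampled twice, each answer from expert $k$ is a fresh uniform element of block $k$, whatever $i$ is. A repetition has probability at most $n^2/\ell$. Hence, at a fresh state, the deployed action lies in block $i$ with probability at most $1/K+n^2/\ell$.

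An action outside block $i$ is rewarded only if it appears in a list. The fresh state was queried during training with probability at most $n/Z$. Otherwise, given $i$, its lists are independent of $\hat\pi$, and the action appears in one with probability at most $\ell/L$. Therefore
$$\mathbb E[J(\hat\pi)]\le\frac1K+\frac{n^2}\ell+\frac nZ+\frac\ell L.$$
Choose $\ell$, $Z$, and then $L$ so that each of the last three terms is at most $\delta/3$. Some fixed instance attains at most this average. $\square$

### B.4 Learning Beyond the Experts

Algorithm 2 is the OLIVE algorithm of Jiang et al. (2017), with its uniform-action elimination step replaced by the test below. The counting argument for its outer loop is theirs. The smoothed importance weights follow Neu (2015) and Metelli et al. (2021).

**Lemma 3 (A Bellman test from a cloned proposal).** *Fix $f'\in\mathcal F$, $h\in[H]$, and $\phi,\delta'\in(0,1)$. Let $f^\star$ be an unknown fixed pair with $\mathcal E_h(f',f^\star)=0$ and $\kappa(f^\star)\le\kappa$. There is a test that uses $O(\kappa\log(5|\mathcal F|/\delta')/\phi^2)$ episodes and, with probability at least $1-\delta'$, accepts $f^\star$ and accepts only pairs $f$ with $|\mathcal E_h(f',f)|\le\phi$.*

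*Proof.* Let $D=d_h^{\pi_{f'}}$, and set
$$\eta=\frac\phi{580\kappa},\qquad\iota=\log\frac{5|\mathcal F|}{\delta'},\qquad n=\Big\lceil\frac\iota{\kappa\eta^2}\Big\rceil.$$
Note that $\iota/(\eta n)\le\kappa\eta\le1$. The proof uses at most $5|\mathcal F|$ events, each failing with probability at most $e^{-\iota}$.

*Cloning.* Start from uniform weights on $\mathcal F$. For $n$ episodes, draw $s_t\sim D$ and $a_t\sim\nu(\cdot|s_t)$, and apply Relay's update to the policies $\pi_f$ with $\alpha_t=\eta$. Let $\bar q$ be the average of the mixtures $\pi_1,\dots,\pi_n$.

Write $\pi=\pi_{f^\star}$. Lemma 4(b) with $\beta=\eta$ gives
$$\sum_t\psi\Big(\frac{\pi(a_t|s_t)}{\pi_t(a_t|s_t)}\Big)\le\log|\mathcal F|+\tfrac32\eta n\le\tfrac52\eta n.$$
By Lemma 5, the conditional means of these terms sum to at most $7\eta n$. The map $y\mapsto\pi/(y+\eta\pi)$ is convex. Reading terms with $\pi(a|s)=0$ as zero, we obtain
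$$\mathbb E_{s\sim D,\,a\sim\nu}\Big[\frac{\pi(a|s)}{\bar q(a|s)+\eta\pi(a|s)}\Big]\le7.\tag{5}$$

*Variance.* Let $q=\frac12\bar q+\frac12\mathrm{Unif}(\mathcal A)$, and define
$$u_f=\frac{\pi_f}{q+\eta\pi_f}\le\frac1\eta,\qquad c_f(s)=\sum_a\pi_f(a|s)u_f(s,a),\qquad C_f=\mathbb E_D[c_f].$$
The learner can compute $u_f$ and $c_f$. Split $\pi=\pi'+\pi''$ with $\pi'=\min\{\pi,K\nu\}$, so that $\pi''$ has mass $\rho_K(s,\pi)$. Pointwise,
$$\frac{\pi^2}{q+\eta\pi}\le\frac{2(\pi')^2}{q+\eta\pi}+\frac{2(\pi'')^2}q\le\frac{4K\nu\pi}{\bar q+\eta\pi}+4|\mathcal A|(\pi'')^2.$$
Summing over actions, averaging over $D$, and using (5) gives $C_{f^\star}\le28\kappa$.

*Evaluation.* Draw $n$ fresh samples with $s\sim D$ and $a\sim q(\cdot|s)$. Let $\widehat C_f$ be the sample mean of $c_f(s)$, and let $\widehat{\mathcal E}_f$ be the sample mean of
$$Y_f=u_f(s,a)\big(g_f(s)-r-g_f(s')\big).$$
Since $\pi_f-qu_f=\eta\pi_fu_f$, the bias of $Y_f$ for $\mathcal E_h(f',f)$ is at most $2\eta C_f$ in absolute value. Also $|Y_f|\le2/\eta$ and $\mathbb E[Y_f^2]\le4C_f$. Apply $e^y\le1+y+y^2$, valid for $|y|\le1$, to $y=\pm\eta Y_f/2$. Chernoff's bound then gives $|\widehat{\mathcal E}_f-\mathbb EY_f|\le2\eta C_f+2\iota/(\eta n)$. Thus
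$$|\widehat{\mathcal E}_f-\mathcal E_h(f',f)|\le4\eta C_f+2\eta\kappa.$$
Lemma 5, applied to $\eta c_f$, gives $C_f\le2\widehat C_f+2$ and $\widehat C_f\le2C_f+1$.

Accept $f$ if $\widehat C_f\le57\kappa$ and $|\widehat{\mathcal E}_f|\le114\eta\kappa$. The bounds above show that $f^\star$ is accepted. Every accepted $f$ has $C_f\le116\kappa$, and hence $|\mathcal E_h(f',f)|\le(114+464+2)\eta\kappa=\phi$. $\square$

Set $\gamma=\varepsilon/(4H)$. Let $R$ be the least positive integer with $2^R>(1+4dR^2/\gamma^2)^d$, so that $R=O(d\log(2dH/\varepsilon))$.

> **Algorithm 2: Elimination with cloned proposals**
>
> Estimate the mean $v_f$ of $g_f$ at the initial state to accuracy $\varepsilon/8$, for all $f\in\mathcal F$. Repeat at most $HR$ times:
>
> 1. Choose the surviving $f$ with the largest estimate of $v_f$.
> 2. Run $\pi_f$ to estimate each $\mathcal E_h(f,f)$ to accuracy $\varepsilon/(8H)$.
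> 3. If every estimate is at most $\varepsilon/(2H)$, return $\pi_f$.
> 4. Otherwise pick a layer $h$ whose estimate exceeds $\varepsilon/(2H)$. Run the test of Lemma 3 with $f'=f$, $\phi=\gamma/\sqrt R$, and $\delta'=\delta/(3HR)$. Remove the rejected pairs.
>
> If no pair survives or the rounds run out, return any policy.

*Proof of Theorem 4.* Let $f^\star$ have the largest return among the pairs described in the theorem. If there is none, the return guarantee is vacuous. By Hoeffding's inequality and Lemma 3, all estimates and tests succeed with probability at least $1-\delta$, using
$$O\big(\kappa R^2H^3\log(HR|\mathcal F|/\delta)/\varepsilon^2\big)$$
episodes in total. We work on this event. All Bellman errors of $f^\star$ vanish, so $f^\star$ always survives.

If step 3 returns $\pi_f$, telescoping gives
$$J(\pi_f)=v_f-\sum_h\mathcal E_h(f,f)\ge v_{f^\star}-\frac\varepsilon4-\frac{5\varepsilon}8\ge J(\pi_{f^\star})-\varepsilon.$$

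It remains to show that step 3 returns within $HR$ rounds. Otherwise some layer $h$ is picked in $R$ rounds, with pairs $f_1,\dots,f_R$ in that order. The matrix $B_{ij}=\mathcal E_h(f_i,f_j)$ has rank at most $d$ and entries in $[-2,2]$. It satisfies $B_{jj}>\gamma$, and $|B_{ij}|\le\phi$ for $i<j$.

Choose a maximum-volume basis among its rows. By Cramer's rule, $B_{ij}=\langle x_i,y_j\rangle$ with $x_i\in[-1,1]^d$ and $y_j\in[-2,2]^d$. Let $\lambda=\phi^2/(4d)$ and $\Sigma_j=\lambda I+\sum_{i<j}x_ix_i^\top$. Then $y_j^\top\Sigma_jy_j\le R\phi^2=\gamma^2$, and Cauchy–Schwarz gives $x_j^\top\Sigma_j^{-1}x_j\ge1$. Each update therefore at least doubles the determinant. Bounding the determinant through the trace,
$$2^R\le\frac{\det\Sigma_{R+1}}{\det\Sigma_1}\le\Big(1+\frac R\lambda\Big)^d=\Big(1+\frac{4dR^2}{\gamma^2}\Big)^d,$$
which contradicts the choice of $R$. $\square$

### B.5 Auxiliary Lemmas

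**Lemma 4.** *Let $0<\beta\le\eta\le1/2$, $\alpha\in[0,\eta]$, and $x\ge0$. Then*

(a) $\log(1-\alpha+\alpha x)\ge\alpha(x-1)-\eta^2-\eta x\psi(x)$;

(b) $\log(1-\beta+\beta x)\ge-\frac32\beta+\frac\beta\eta\psi(x)$.

*Proof.* We have $1-\alpha+\alpha x\ge(1-\alpha)(1+\alpha x)$. Also $\log(1-\alpha)\ge-\alpha-\alpha^2$, and $\log(1+y)\ge y/(1+y)$ for $y\ge0$. Hence
$$\log(1-\alpha+\alpha x)\ge-\alpha-\alpha^2+\frac{\alpha x}{1+\alpha x}.$$
For (a), write $y/(1+y)=y-y^2/(1+y)$ with $y=\alpha x\le\eta x$, and use that $y^2/(1+y)$ is increasing. For (b), take $\alpha=\beta$ and use $\beta^2\le\beta/2$ and $1+\beta x\le1+\eta x$. $\square$

**Lemma 5.** *Let $Y_1,\dots,Y_n\in[0,1]$ be an adapted sequence with conditional means $\mu_t$. Each of the inequalities*
$$\sum_t\mu_t\le2\sum_tY_t+2\iota,\qquad\sum_tY_t\le2\sum_t\mu_t+\iota$$
*holds with probability at least $1-e^{-\iota}$.*

*Proof.* On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence $\exp\sum_t(\mu_t/2-Y_t)$ and $\exp\sum_t(Y_t-2\mu_t)$ both have expectation at most one. Markov's inequality gives the claims. $\square$
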